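\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\T}{\mathrm{T}}

\title{Convergence of the Kennedy-O'Hagan predictor: a short proof by finite differences and second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{TW} show that the predictor of the Kennedy-O'Hagan calibration model with a Mat\'ern kernel converges at the optimal nonparametric rate. Their argument rests on the metric entropy of Sobolev balls and on empirical process theory. We give a one-page proof consisting of an averaged finite difference, two variance calculations and the normal equations. It uses no entropy bound, eigenvalue estimate, sampling inequality or exponential tail bound. We also correct the order of the smoothing parameter in the arXiv statement of the theorem, and find the exact condition on the computer model under which its conclusions hold. The accompanying results on noiseless data and on the predictive variance follow from the same two lemmas.
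\end{abstract}

\section{Introduction}

A computer model of a physical system usually contains parameters that have to be inferred from physical measurements. Even at the best parameter values, the model and the system will differ. The method of \citet{KO}, abbreviated as KO, estimates the \textit{calibration parameters} together with a \textit{discrepancy function}. The two cannot be identified separately, but the corrected model may still predict well. The main theorem of \citet[Theorem 3]{TW} makes this precise. For a Mat\'ern kernel and a uniform random design, the prediction error has the optimal order in the empirical norm and in $L_2$, and stays bounded in a Sobolev norm. (All references to that paper are to its arXiv version.)

The available proofs of such results depend on substantial theories. Tuo and Wu combine the representer theorem, an entropy bound for Sobolev balls, and Theorem 10.2 of \citet{vdG}, which is proved by chaining and peeling. That theorem concerns the empirical norm, so the $L_2$ bound requires a further comparison of norms. \citet{TWW} take the same route for quasi-uniform designs, where a sampling inequality supplies the comparison. \citet{DC} and \citet{GXW} study closely related predictors, assuming a decay rate for the eigenvalues of the kernel and a uniform bound for its eigenfunctions. The second assumption cannot be taken for granted; see \citet{JAT}. \citet{ZX} treat a two-stage predictor by reducing it to a known rate theorem for kernel ridge regression. For ridge regression itself, the simplest analysis we know is that of \citet{MR}, based on exchangeability, rank-one updates and operator convexity. It bounds the $L_2$ risk for a fixed target in terms of an effective dimension. To reach the theorem of Tuo and Wu from there, one must still estimate that dimension, bound the other two norms, and allow the target to depend on the data.

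The aim of this paper is a proof that imports none of these results. Averaging one finite difference over the experimental region bounds the value of a function at a point. This bound controls both the noise and the randomness of the design, each through a second moment. All three conclusions then follow from a single inequality.

The individual devices have a history. Averaged differences are the Steklov means of approximation theory \citep[Chapter 6]{DL}. Comparing empirical and population quadratic forms through a sum of squared matrix entries is standard for smoothing splines \citep[Chapter 9]{Gu}, and Hilbert-Schmidt bounds play the same role in \citet{CDV}. The use of a sup-norm embedding instead of bounded eigenfunctions appears in \citet{FS}. A prediction bound that is uniform in the calibration parameter appears in \citet[Corollary 4.1]{GXW}. Our contribution is to arrange these devices so that no spectral information is needed, and the only analytic estimate can be proved in a few lines.

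Section \ref{Sec:KO} recalls the KO predictor. Section \ref{Sec:Theory} gives the results, and Section \ref{Sec:discussions} comments on their scope. The complete proof of the main theorem consists of Lemmas \ref{lem:point} and \ref{lem:moments}, proved at the start of Appendix \ref{App:proof}, and the calculation (\ref{energy})--(\ref{key}).

\section{Review on the Kennedy-O'Hagan Method}\label{Sec:KO}

Let $\Omega\subset\R^d$ be compact and convex with nonempty interior. At distinct points $\bx=\{x_1,\ldots,x_n\}\subset\Omega$ we observe
\[
y_i^p=\zeta(x_i)+e_i .
\]
Here $\zeta$ is the deterministic \textit{true process}, and the $e_i$ are independent $N(0,\sigma^2)$ errors, independent of the design. As in the theory of \citet{TW}, the computer output $y^s(x,\theta)$, $\theta\in\Theta$, is a known function. The discrepancy at $\theta$ is
\[
\epsilon_\theta=\zeta-y^s(\cdot,\theta).
\]

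The KO method gives the discrepancy a centered Gaussian process prior with covariance $\tau^2\Phi$. We take for $\Phi$ the Mat\'ern correlation with smoothness $\upsilon>0$ and scale $\gamma>0$. In spectral form,
\begin{equation}\label{matern}
\Phi(s,t)=c\,\gamma^{2\upsilon}\int_{\R^d}\frac{e^{\mathrm{i}\omega^\T(s-t)}}{(4\upsilon\gamma^2+|\omega|^2)^{m}}\,d\omega,
\qquad m=\upsilon+d/2,
\end{equation}
where $c=c(\upsilon,d)$ makes $\Phi(s,s)=1$. Put $\Sigma=(\Phi(x_i,x_j))_{ij}$, and let $r_n=\sigma^2/\tau^2$ be the \textit{smoothing parameter}. With the variances and $\gamma$ held fixed, the posterior mode $(\hat\theta,\hat\delta)$ minimizes
\begin{equation}\label{mode}
|\mathbf{y}^p-y^s(\bx,\theta)-\delta|^2+r_n\,\delta^\T\Sigma^{-1}\delta,
\qquad \theta\in\Theta,\ \delta\in\R^n .
\end{equation}
We suppose that a measurable minimizer has been chosen. The \textit{KO predictor} is
\[
\hat\zeta=y^s(\cdot,\hat\theta)+\hat\Delta,
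\qquad \hat\Delta=\sum_{i=1}^n\alpha_i\Phi(x_i,\cdot),
\qquad \alpha=\Sigma^{-1}\hat\delta .
\]
The gradient of (\ref{mode}) in $\delta$ vanishes at the mode. This gives the normal equations
\begin{equation}\label{normal}
y_i^p-\hat\zeta(x_i)=r_n\alpha_i,\qquad i=1,\ldots,n.
\end{equation}

\section{Theoretical Studies}\label{Sec:Theory}

Let $\mu$ be the uniform distribution on $\Omega$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mu)$. Let $\N$ be the native space of $\Phi$ on $\Omega$. It is the separable Hilbert space of continuous functions with the reproducing property $f(x)=\langle f,\Phi(x,\cdot)\rangle_\N$. In particular, $\|f\|_\infty\le\|f\|_\N$.

We work in $\N$ and state the conclusions in the Sobolev space $H^m(\Omega)$. The two spaces coincide. Indeed, each squared norm is a constant times the minimum of $\int|\tilde F(\omega)|^2w(\omega)\,d\omega$ over the extensions $F$ of $f$ to $\R^d$, where $\tilde F$ is the Fourier transform. The weight is $w=(1+|\omega|^2)^m$ for $H^m(\Omega)$, and $w=\gamma^{-2\upsilon}(4\upsilon\gamma^2+|\omega|^2)^m$ for $\N$ \citep[Theorems 10.12, 10.46 and 10.47]{Wen}. The weights, and hence the norms, are comparable, uniformly for $\gamma$ in a fixed interval $[\gamma_1,\gamma_2]\subset(0,\infty)$. Functions outside the space have infinite norm. The letter $C$ denotes constants that may change from line to line, and that do not depend on $n$, the design or the function being estimated.

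Proofs not given in this section are in Appendix \ref{App:proof}.

\subsection{A Function Approximation Perspective}\label{Sec:Approximation}

For $x\in\Omega$ and $0<t\le1$, the set $(1-t)x+t\Omega$ lies in $\Omega$ by convexity. The mean of $f$ over this set is
\[
M_tf(x)=\int_\Omega f\big((1-t)x+ty\big)\,d\mu(y).
\]
A few such means nearly determine $f(x)$.

\begin{lemma}\label{lem:point}
Let $k=\lfloor\upsilon\rfloor+1$. For $f\in\N$, $x\in\Omega$ and $0<h\le1$,
\begin{equation}\label{average}
\Big|f(x)+\sum_{j=1}^k(-1)^j\binom kj M_{jh/k}f(x)\Big|\le Ch^\upsilon\|f\|_\N ,
\end{equation}
and consequently
\begin{equation}\label{point}
f(x)^2\le Ch^{-d}\big(\|f\|^2+h^{2m}\|f\|_\N^2\big).
\end{equation}
The constants depend only on $\Omega$, $\upsilon$ and $\gamma_2$.
\end{lemma}

Inequality (\ref{point}) is a form of the classical Sobolev interpolation inequality, and it is all the approximation theory that the main theorem needs.

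Before turning to noisy data, we note that Lemma \ref{lem:point} also gives Theorem 1 of \citet{TW}. Let $\Pi$ be the orthogonal projection in $\N$ onto the span of the $\Phi(x_i,\cdot)$. By the reproducing property, $f-\Pi f$ vanishes on $\bx$. Thus $\Pi f$ is the kernel interpolant of $f$, and
\begin{equation}\label{projection}
f(\bx)^\T\Sigma^{-1}f(\bx)=\|\Pi f\|_\N^2\le\|f\|_\N^2 .
\end{equation}
Without noise, the predictive mean given $(\theta,\tau,\gamma)$ is $\hat\zeta_{\theta,\gamma}=y^s(\cdot,\theta)+\Pi\epsilon_\theta$. The predictive variance at $x$ is $\tau^2V(x)$, where
\begin{equation}\label{power}
V(x)=w_x(x)=\|w_x\|_\N^2,\qquad w_x=\Phi(x,\cdot)-\Pi\Phi(x,\cdot).
\end{equation}
Let $h_\bx=\max_{x\in\Omega}\min_i|x-x_i|$ be the fill distance.

\begin{theorem}\label{th:deterministic}
There are $h_0,C>0$, depending only on $\Omega,\upsilon,\gamma_1,\gamma_2$, such that for $h_\bx\le h_0$, $\theta\in\Theta$ and $\gamma\in[\gamma_1,\gamma_2]$,
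\[
\|\hat\zeta_{\theta,\gamma}-\zeta\|_\infty\le Ch_\bx^\upsilon\|\epsilon_\theta\|_{H^m(\Omega)},
\qquad \|V\|_\infty\le Ch_\bx^{2\upsilon}.
\]
\end{theorem}

The exponent $2\upsilon$ is the familiar one for the kriging variance. It implies the bound with exponent $\upsilon$ stated by Tuo and Wu.

\subsection{A Nonparametric Regression Perspective}\label{Sec:Nonparametric}

From now on $\gamma$ is fixed, $\sigma^2>0$, and the $x_i$ are drawn independently from $\mu$. Put $\langle f,g\rangle_n=n^{-1}\sum_if(x_i)g(x_i)$ and $\|f\|_n^2=\langle f,f\rangle_n$, and regard $e$ as the function $x_i\mapsto e_i$. We measure errors in the norm
\[
\|f\|_\lambda^2=\|f\|^2+\lambda\|f\|_\N^2,\qquad \lambda=r_n/n .
\]
For $\lambda\le1$, the choice $h=\lambda^{1/(2m)}$ in (\ref{point}) gives
\begin{equation}\label{kappa}
\|f\|_\infty^2\le\kappa\|f\|_\lambda^2,\qquad \kappa=C\lambda^{-d/(2m)} .
\end{equation}

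\begin{lemma}\label{lem:moments}
Let $0<\lambda\le1$. There are random variables $A,B\ge0$ with $EA^2\le\sigma^2\kappa/n$ and $EB^2\le\kappa^2/n$ such that, simultaneously for all $f\in\N$,
\[
|\langle e,f\rangle_n|\le A\|f\|_\lambda,
\qquad
\big|\,\|f\|_n^2-\|f\|^2\big|\le B\|f\|_\lambda^2 .
\]
\end{lemma}

We can now prove the main theorem. Let $r_n\asymp n^{d/(2m+d)}$, so that $\lambda\asymp n^{-2m/(2m+d)}$. Then $\kappa/n\asymp\lambda$ and $\kappa^2/n\asymp n^{-\upsilon/(\upsilon+d)}$. By Markov's inequality,
\begin{equation}\label{orders}
A=O_p(\lambda^{1/2}),\qquad B=o_p(1).
\end{equation}
The prediction error is $u=\hat\zeta-\zeta=\hat\Delta-\epsilon_{\hat\theta}$, which lies in $\N$ whenever $\epsilon_{\hat\theta}$ does. In that case, multiply (\ref{normal}) by $u(x_i)/n$ and sum over $i$. The result is $\langle e-u,u\rangle_n=\lambda\langle\hat\Delta,u\rangle_\N$, that is,
\begin{equation}\label{energy}
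\|u\|_n^2+\lambda\|u\|_\N^2=\langle e,u\rangle_n-\lambda\langle\epsilon_{\hat\theta},u\rangle_\N .
\end{equation}
By Lemma \ref{lem:moments}, the left side is at least $(1-B)\|u\|_\lambda^2$, and the right side is at most $(A+\lambda^{1/2}\|\epsilon_{\hat\theta}\|_\N)\|u\|_\lambda$. Therefore
\begin{equation}\label{key}
(1-B)\,\|u\|_\lambda\le A+\lambda^{1/2}\|\epsilon_{\hat\theta}\|_\N .
\end{equation}
If $\|\epsilon_{\hat\theta}\|_\N=O_p(1)$, then (\ref{orders}) and (\ref{key}) give $\|u\|^2+\lambda\|u\|_\N^2=O_p(\lambda)$, and also $\|u\|_n^2\le(1+B)\|u\|_\lambda^2=O_p(\lambda)$. This proves the following result.

\begin{theorem}[Main theorem]\label{th:main}
Let the design points be independent and uniform on $\Omega$, let $\upsilon>0$, and let $r_n\asymp n^{\frac{d}{2\upsilon+2d}}$. Suppose that $\sup_{\theta\in\Theta}\|\epsilon_\theta\|_{H^m(\Omega)}<\infty$, or merely that
\begin{equation}\label{tight}
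\|\epsilon_{\hat\theta}\|_{H^m(\Omega)}=O_p(1).
\end{equation}
Then
\begin{align}
\frac1n\sum_{i=1}^n\big(\hat\zeta(x_i)-\zeta(x_i)\big)^2&=O_p\big(n^{-\frac{2\upsilon+d}{2\upsilon+2d}}\big),\label{rate0}\\
\|\hat\zeta-\zeta\|_{L_2(\Omega)}&=O_p\big(n^{-\frac{\upsilon+d/2}{2\upsilon+2d}}\big),\label{rate1}\\
\|\hat\zeta-\zeta\|_{H^{\upsilon+d/2}(\Omega)}&=O_p(1).\label{rate2}
\end{align}
\end{theorem}

These are the three conclusions of Theorem 3 of \citet{TW}. Their uniform bound $\|\hat\zeta-\zeta\|_\infty=O_p(n^{-\upsilon/(2\upsilon+2d)})$ follows at once from (\ref{kappa}). Their assumptions that $\upsilon\ge1$ and that $y^s$ is Lipschitz were not needed. The statement differs from theirs in two further respects, and neither difference weakens it.

The first is the smoothing parameter. Their theorem is printed with $r_n\sim n^{(4\upsilon+5d)/(4\upsilon+4d)}$, and this must be a misprint, since it makes $\lambda\to\infty$. Take $y^s\equiv0$ and $\zeta\equiv1$. Comparison with $\delta=0$ in (\ref{mode}) gives $\lambda\|\hat\zeta\|_\N^2\le\|1+e\|_n^2=O_p(1)$, so $\hat\zeta$ would converge to $0$ instead of $1$. The order in Theorem \ref{th:main} is the usual one, and is also that of \citet[Section 2.4.1]{TWW}.

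The second is condition (\ref{tight}). Tuo and Wu assume that each $\epsilon_\theta$ lies in $H^m(\Omega)$. The supremum of the norms enters their Theorem 1, but is not mentioned in their Theorem 3. Nothing is lost by assuming (\ref{tight}), because \textit{it is implied by the conclusions}. To see this, suppose that (\ref{rate1}) and (\ref{rate2}) hold, so that $\|u\|_\lambda=O_p(\lambda^{1/2})$. Since $\epsilon_{\hat\theta}=\hat\Delta-u$, there is some $\theta_0\in\Theta$ with $\epsilon_{\theta_0}\in\N$. Comparing the mode with $(\theta_0,\epsilon_{\theta_0}(\bx))$ in (\ref{mode}) and using (\ref{projection}), we get
\begin{equation}\label{basic}
\|u\|_n^2+\lambda\|\hat\Delta\|_\N^2\le2\langle e,u\rangle_n+\lambda\|\epsilon_{\theta_0}\|_\N^2 .
\end{equation}
The right side is $O_p(\lambda)$ by Lemma \ref{lem:moments}. Hence $\|\hat\Delta\|_\N=O_p(1)$, and (\ref{tight}) follows. Theorem \ref{th:main} thus covers every computer model for which the three conclusions are true. The next example shows that the condition cannot simply be omitted.

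\begin{example}\label{ex}
Let $\Omega=[0,1]$, $\upsilon=5/2$, $\Theta=[-1,1]$ and $\zeta=0$. Let $y^s(x,\theta)=\theta^2\sin(x/\theta)$, with $y^s(x,0)=0$. Then $y^s$ is Lipschitz and each $\epsilon_\theta$ is infinitely differentiable. Yet (\ref{tight}) and (\ref{rate2}) fail for $r_n$ as in Theorem \ref{th:main}.
\end{example}

For such models the first two conclusions survive. We record this for completeness; it plays no part in the proof of Theorem \ref{th:main}.

\begin{theorem}\label{th:lipschitz}
In Theorem \ref{th:main}, replace (\ref{tight}) by the assumptions that $\Theta\subset\R^q$ is bounded, that $y^s$ is Lipschitz, and that $\epsilon_{\theta_0}\in H^m(\Omega)$ for one $\theta_0\in\Theta$. Then (\ref{rate0}) and (\ref{rate1}) hold, and $\|\hat\Delta\|_{H^m(\Omega)}=O_p(1)$.
\end{theorem}

Finally, consider the predictive variance of a new physical response. It is $\hat\varsigma^2(x)=\hat\sigma^2+\tau^2V(x)$, where $\hat\sigma^2=\|e-u\|_n^2$ is the mean squared residual, and $\tau^2$ is $\sigma^2/r_n$ or its estimate $\hat\sigma^2/r_n$. The following bound implies Theorem 4 of \citet{TW}, which has the slower rate of (\ref{rate1}).

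\begin{theorem}\label{th:variance}
In the setting of Theorem \ref{th:main}, $\|\hat\varsigma^2-\sigma^2\|_\infty=O_p(n^{-1/2})$.
\end{theorem}

\section{Discussions}\label{Sec:discussions}

Two facts keep the proof short. First, the optimal smoothing parameter satisfies $\kappa^2=o(n)$ precisely because $\upsilon>0$. A second moment is therefore enough to compare the empirical norm with the $L_2$ norm. Second, $A$ and $B$ do not involve $\theta$, so the complexity of the computer model never has to be measured.

The derivation of (\ref{key}) uses only the normal equations. If $\sup_\theta\|\epsilon_\theta\|_\N<\infty$, Theorem \ref{th:main} therefore holds for any estimator of the calibration parameter, provided that $\hat\delta$ minimizes (\ref{mode}) at that value. Normality of the errors is not used in that theorem either: mean zero and finite variance suffice.

The price of using second moments is that the failure probabilities decay only polynomially, whereas empirical process methods give exponential bounds. This makes no difference to statements of order $O_p$. Like \citet{TW}, we have not treated expensive computer codes or data-driven choices of $r_n$ and $\upsilon$.

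\appendix

\section{Technical Proofs}\label{App:proof}

Only the first two proofs below are needed for Theorem \ref{th:main}.

\begin{proof}[Proof of Lemma \ref{lem:point}]
For $y\in\Omega$ put $z=h(y-x)/k$. The points $x+jz$, $0\le j\le k$, lie in $\Omega$. By the reproducing property, the Cauchy-Schwarz inequality and (\ref{matern}),
\begin{align*}
\Big|\sum_{j=0}^k(-1)^j\binom kj f(x+jz)\Big|^2
&\le\|f\|_\N^2\,\Big\|\sum_{j=0}^k(-1)^j\binom kj\Phi(x+jz,\cdot)\Big\|_\N^2\\
&\le c\gamma^{2\upsilon}\|f\|_\N^2\int_{\R^d}\frac{|1-e^{\mathrm{i}\omega^\T z}|^{2k}}{|\omega|^{2\upsilon+d}}\,d\omega .
\end{align*}
The integral converges because $0<\upsilon<k$. By rotation and scaling it equals a constant times $|z|^{2\upsilon}$, and $|z|\le h\operatorname{diam}\Omega$. Taking square roots and averaging over $y$ gives (\ref{average}).

The Cauchy-Schwarz inequality and a change of variables give $|M_tf(x)|\le t^{-d/2}\|f\|$. So (\ref{average}) implies $|f(x)|\le C(h^{-d/2}\|f\|+h^\upsilon\|f\|_\N)$, and squaring gives (\ref{point}).
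\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
The norm $\|\cdot\|_\lambda$ is an equivalent Hilbert norm on $\N$. Let $(\phi_j)$ be any orthonormal basis for it. By (\ref{kappa}), evaluation at $x$ is a linear functional of squared norm at most $\kappa$, that is, $\sum_j\phi_j(x)^2\le\kappa$. Define
\[
A^2=\sum_j\langle e,\phi_j\rangle_n^2,
\qquad
B^2=\sum_{j,l}\big(\langle\phi_j,\phi_l\rangle_n-\langle\phi_j,\phi_l\rangle\big)^2 .
\]
Each term is the square of an average of $n$ independent, identically distributed variables with mean zero. Hence
\begin{equation}\label{second}
EA^2=\frac{\sigma^2}n\int\sum_j\phi_j^2\,d\mu\le\frac{\sigma^2\kappa}n,
\qquad
EB^2\le\frac1n\int\Big(\sum_j\phi_j^2\Big)^2d\mu\le\frac{\kappa^2}n .
\end{equation}
Now expand $f=\sum_ja_j\phi_j$, where $\sum_ja_j^2=\|f\|_\lambda^2$. The series converges uniformly by (\ref{kappa}). The two asserted bounds are the Cauchy-Schwarz inequality with coefficients $(a_j)$ and $(a_ja_l)$ respectively.
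\end{proof}

\begin{proof}[Proof of Theorem \ref{th:deterministic}]
By convexity, a line parallel to a vector $b$ meets the symmetric difference of $\Omega$ and $\Omega+b$ in a set of length at most $2|b|$. The symmetric difference thus has volume at most $C|b|$. Taking $b=(1-t)(x-x')/t$, we obtain
\[
|M_tf(x)-M_tf(x')|\le Ct^{-1}|x-x'|\,\|f\|_\infty .
\]
Let $f\in\N$ vanish on $\bx$. Apply (\ref{average}) at $x$ and at the design point $x'$ nearest to $x$, and subtract. This gives
\[
\|f\|_\infty\le C_1h^{-1}h_\bx\|f\|_\infty+Ch^\upsilon\|f\|_\N ,\qquad 0<h\le1 .
\]
If $h_\bx\le h_0=1/(2C_1)$, we may take $h=2C_1h_\bx$ and conclude that $\|f\|_\infty\le Ch_\bx^\upsilon\|f\|_\N$. The first assertion is the case $f=\epsilon_\theta-\Pi\epsilon_\theta$, whose native norm is at most $\|\epsilon_\theta\|_\N$. For $f=w_x$, (\ref{power}) gives $V(x)\le Ch_\bx^\upsilon V(x)^{1/2}$, which is the second.
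\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lipschitz}]
We enlarge $\N$ by one dimension at each point of a grid. Choose $T\subset\Theta$ with $|T|\le Cn^q$ such that every point of $\Theta$ is within $1/n$ of $T$. The functions $\epsilon_t=\epsilon_{\theta_0}+y^s(\cdot,\theta_0)-y^s(\cdot,t)$ are uniformly bounded. For $t\in T$ and $v=(f,a)\in\N\times\R$, put $v(x)=f(x)-a\epsilon_t(x)$ and $J(v)=\|f\|_\N^2+a^2$. Define two Hilbert norms, both depending on $t$, by
\[
\|v\|_\lambda^2=\|v\|^2+\lambda J(v),\qquad \|v\|_*^2=\|v\|_n^2+\lambda J(v).
\]
We identify $\N$ with the closed hyperplane $\N\times\{0\}$.

\textit{The design.} Add one vector $\psi$ to $(\phi_j)$ to obtain an orthonormal basis for $\|\cdot\|_\lambda$. Then $\|\psi\|\le1$ and $\psi(x)^2\le CJ(\psi)\le C/\lambda$, so
\[
\int\Big(\psi^2+\sum_j\phi_j^2\Big)^2d\mu\le C\lambda^{-1}+2\kappa^2\le Cn^{1-\eta},
\qquad \eta=\frac{\min(d,2\upsilon)}{2\upsilon+2d}.
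\]
Fix an integer $L>q/\eta$, and take $L$ disjoint blocks of $\lfloor n/L\rfloor$ design points. Form the analogue of $B$ from the enlarged basis and a single block. As in (\ref{second}), it exceeds $1/2$ with probability at most $Cn^{-\eta}$. The blocks are independent. So, outside an event of probability $O(n^{q-L\eta})=o(1)$, every $t\in T$ has a block on which this quantity is at most $1/2$. For large $n$, the mean of $v(x_i)^2$ over a block is at most $2L\|v\|_n^2$. Hence
\begin{equation}\label{compare}
\|v\|_\lambda^2\le4L\|v\|_*^2\quad\text{for all $t\in T$ and all $v$.}
\end{equation}

\textit{The noise.} Let $\chi_t$ be a unit vector orthogonal to $\N$ for the norm $\|\cdot\|_*$. It does not depend on the errors, and $\|\chi_t\|_n\le1$. Given the design, $\langle e,\chi_t\rangle_n$ is centered normal with variance at most $\sigma^2/n$. A union bound gives
\[
Z=\max_{t\in T}|\langle e,\chi_t\rangle_n|=O_p\big((n^{-1}\log n)^{1/2}\big)=o_p(\lambda^{1/2}).
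\]
On the event $B\le1/2$, we have $\|f\|_\lambda^2\le2\|f\|_*^2$ for $f\in\N$. Splitting $v$ into its components in $\N$ and along $\chi_t$ then yields
\begin{equation}\label{noise}
|\langle e,v\rangle_n|\le(\sqrt2A+Z)\|v\|_*\quad\text{for all $t\in T$ and all $v$.}
\end{equation}

\textit{Conclusion.} Take $t\in T$ nearest to $\hat\theta$, and $v=(\hat\Delta,1)$. Then $|u(x)-v(x)|\le C/n$ on $\Omega$. Inequality (\ref{basic}) requires only that $\epsilon_{\theta_0}\in\N$. Together with (\ref{noise}) and (\ref{orders}), it gives
\[
\tfrac12\|v\|_*^2\le2\langle e,v\rangle_n+Cn^{-1}\|e\|_n+C\lambda\le O_p(\lambda^{1/2})\|v\|_*+O_p(\lambda).
\]
Thus $\|v\|_*^2=O_p(\lambda)$, which proves (\ref{rate0}) and the bound on $\hat\Delta$. Finally, (\ref{compare}) gives (\ref{rate1}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:variance}]
The function $w_x$ vanishes on the design. On the event $B\le1/2$, Lemma \ref{lem:moments} and (\ref{power}) therefore give $\|w_x\|_\lambda^2\le2\lambda V(x)$. By (\ref{kappa}), $V(x)^2\le2\kappa\lambda V(x)$, so $\|V\|_\infty/r_n\le2\kappa/n=O(\lambda)$. Moreover,
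\[
\big|\hat\sigma^2-\|e\|_n^2\big|\le2A\|u\|_\lambda+\|u\|_n^2=O_p(\lambda).
\]
It remains to note that $\|e\|_n^2=\sigma^2+O_p(n^{-1/2})$ and $\lambda=o(n^{-1/2})$.
\end{proof}

\begin{proof}[Verification of Example \ref{ex}]
Here $m=3$. Write $g_\theta=y^s(\cdot,\theta)$ and $W=r_n(\Sigma+r_nI)^{-1}$. Minimizing (\ref{mode}) over $\delta$ shows that $\hat\theta$ minimizes
\[
D(\theta)=g_\theta(\bx)^\T Wg_\theta(\bx)-2e^\T Wg_\theta(\bx),\qquad D(0)=0 .
\]
For fixed data, $D(\theta)=-2\theta^2p(1/\theta)+O(\theta^4)$, where $p(s)=\sum_i(We)_i\sin(x_is)$. The function $p$ is odd. Almost surely its mean square over $[0,S]$ tends to $|We|^2/2>0$ as $S\to\infty$. So $D$ takes negative values, and $\hat\theta\ne0$ almost surely.

Next fix $0<a<1$. For $a\le|\theta|\le1$, the functions $g_\theta$ and $\partial_\theta g_\theta$ are bounded in $\N$, and $\|g_\theta\|$ is bounded away from zero. The eigenvalues of $W$ lie in $[r_n/(n+r_n),1]$. By Lemma \ref{lem:moments}, with probability tending to one, the first term of $D$ is at least $c_ar_n$ throughout this range, for some $c_a>0$. For $g\in\N$, (\ref{projection}) gives
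\[
E\big[(e^\T Wg(\bx))^2\mid\bx\big]\le\sigma^2g(\bx)^\T Wg(\bx)\le\sigma^2r_n\|g\|_\N^2 .
\]
Apply this to $g_{\pm1}$ and to $\partial_\theta g_\theta$, and integrate in $\theta$. It follows that the second term of $D$ is $O_p(r_n^{1/2})$, uniformly over the same range. Since $r_n\to\infty$, we get $P(|\hat\theta|\ge a)\to0$.

As $\theta\to0$, $\|g_\theta'''\|=|\theta|^{-1}\|\cos(\cdot/\theta)\|\to\infty$. Hence $\|\epsilon_{\hat\theta}\|_{H^3(\Omega)}\to\infty$ in probability. By Theorem \ref{th:lipschitz}, $\|\hat\Delta\|_{H^3(\Omega)}=O_p(1)$, so $\|\hat\zeta-\zeta\|_{H^3(\Omega)}\to\infty$ in probability as well.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Caponnetto and De Vito(2007)]{CDV}
Caponnetto, A. and E. De Vito (2007). Optimal rates for the regularized least-squares algorithm. \textit{Foundations of Computational Mathematics} 7, 331--368.

\bibitem[Dai and Chien(2018)]{DC}
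Dai, X. and P. Chien (2018). Another look at statistical calibration: a non-asymptotic theory and prediction-oriented optimality. arXiv:1802.00021.

\bibitem[DeVore and Lorentz(1993)]{DL}
DeVore, R. A. and G. G. Lorentz (1993). \textit{Constructive Approximation}. Springer.

\bibitem[Fischer and Steinwart(2020)]{FS}
Fischer, S. and I. Steinwart (2020). Sobolev norm learning rates for regularized least-squares algorithms. \textit{Journal of Machine Learning Research} 21. arXiv:1702.07254.

\bibitem[Gu(2013)]{Gu}
Gu, C. (2013). \textit{Smoothing Spline ANOVA Models} (2nd ed.). Springer.

\bibitem[Gu et~al.(2018)]{GXW}
Gu, M., F. Xie, and L. Wang (2018). A theoretical framework of the scaled Gaussian stochastic process in prediction and calibration. arXiv:1807.03829.

\bibitem[Janz et~al.(2026)]{JAT}
Janz, D., A. Akhavan, and A. B. Tsybakov (2026). Maximum effective dimension and information gain. arXiv:2608.24450.

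\bibitem[Kennedy and O'Hagan(2001)]{KO}
Kennedy, M. C. and A. O'Hagan (2001). Bayesian calibration of computer models. \textit{Journal of the Royal Statistical Society, Series B} 63, 425--464.

\bibitem[Mourtada and Rosasco(2022)]{MR}
Mourtada, J. and L. Rosasco (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

\bibitem[Tuo et~al.(2020)]{TWW}
Tuo, R., Y. Wang, and C. F. J. Wu (2020). On the improved rates of convergence for Mat\'ern-type kernel ridge regression, with application to calibration of computer models. \textit{SIAM/ASA Journal on Uncertainty Quantification} 8. arXiv:2001.00152.

\bibitem[Tuo and Wu(2018)]{TW}
Tuo, R. and C. F. J. Wu (2018). Prediction based on the Kennedy-O'Hagan calibration model: asymptotic consistency and other properties. \textit{Statistica Sinica} 28, 743--759. arXiv:1703.01326.

\bibitem[van de Geer(2000)]{vdG}
van de Geer, S. (2000). \textit{Empirical Processes in M-Estimation}. Cambridge University Press.

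\bibitem[Wendland(2005)]{Wen}
Wendland, H. (2005). \textit{Scattered Data Approximation}. Cambridge University Press.

\bibitem[Zhu and Xiong(2026)]{ZX}
Zhu, X. and S. Xiong (2026). Calibration for parametric regression under model misspecification. arXiv:2612.50286.

\end{thebibliography}

\end{document}
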